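# A SHARP BOUND RELATING THE TWO EFFECTIVE NUMBERS OF WEIGHTS IN COMPLETE ANALYTIC NETWORK MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsen and Hansen describe the training and generalization errors of a regularized network by two effective numbers of weights, $m_1$ and $m_2$. This paper determines when the two differ, and by how much they can, for complete analytic models with arbitrarily singular Hessians. The cost is minimized globally over a ball, the inputs are bounded and i.i.d., and the noise is independent with finite variance. The weight decay is $tN^{-\alpha}$ for $N$ samples, where $0<\alpha\le1$ is large enough to make the model error $o(1/N)$. It is proved that $(2-1/\alpha)m_1\le m_2\le m_1$, and that the constant is best possible for every rational $\alpha\in[1/2,1)$. For a given model the two numbers coincide except at finitely many rational exponents, where their difference obeys an exact sum rule. An example with three weights shows that the *FPER* estimator can then miss almost all of the gap between training and generalization error.

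## INTRODUCTION

Fitting the noise lowers the training error of a network and raises its generalization error. For a regular model without regularization, the two effects are equal to leading order. Larsen and Hansen [10] showed that weight decay separates them. When the model error is neglected, their expressions for the average training error and the average generalization error are

$$E\{S_N(\hat w)\}=\sigma^2\Big(1-\frac{2m_1-m_2}{N}\Big)+o(1/N),\qquad \Gamma=\sigma^2\Big(1+\frac{m_2}{N}\Big)+o(1/N).\tag{1}$$

Here $\sigma^2$ is the noise variance. In terms of the Hessian $H$ at the true weights and the regularization matrix $R$,

$$m_1=\operatorname{tr}\big[H(H+R)^{-1}\big],\qquad m_2=\operatorname{tr}\big[(H(H+R)^{-1})^2\big].\tag{2}$$

They noted that $m_1\ge m_2$ and concluded that one effective number of weights is not enough.

In general the weight decay must vanish as $N$ grows, or the model error remains. Both traces in Eq. (2) then tend to the rank of $H$, and the distinction seems to disappear. However, Eq. (2) comes from a second order expansion. In a network with redundant units, $H$ is singular and the expansion is not uniform as $R\to0$.

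This paper takes Eq. (1) as the definition of $m_1$ and $m_2$. It treats globally trained, complete analytic models with weight decay proportional to $N^{-\alpha}$ and negligible model error. The distinction of [10] turns out to survive at finitely many exponents only, and its largest possible relative size depends on $\alpha$ alone. Proofs are given in the appendix.

## TRAINING AND GENERALIZATION

The data are $y(k)=g(x(k))+\varepsilon(k)$, $k=1,\dots,N$. The model is $f(x;w)$ and the regularizer is $r(w)$.

**Assumption 1** *The inputs are i.i.d. and lie in a closed cube $\mathcal X\subset\mathbb R^p$. The noise is i.i.d. and independent of the inputs, with mean zero and variance $0<\sigma^2<\infty$.*

**Assumption 2** *The weights range over a closed ball $W\subset\mathbb R^m$. The function $f$ is real analytic near $\mathcal X\times W$, and $r$ is real analytic near $W$ and not constant on $W$. The model is complete: $f(x;w)=g(x)$ almost surely for some, but not all, $w\in W$.*

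This includes tanh and logistic networks of any fixed depth and width, with standard weight decay $r(w)=|w|^2$. Identifiability is not assumed. Among the weight vectors in $W$ that realize $g$, let $w^\circ$ be one with the least value of $r$.

Let $\hat w$ be any measurable global minimizer over $W$ of

$$S_N(w)+\kappa r(w),\qquad S_N(w)=\frac1N\sum_{k=1}^N\big[y(k)-f(x(k);w)\big]^2 .$$

Write $G(w)=E\{[y-f(x;w)]^2\}$ for the error on a new sample, and $\Gamma=E\{G(\hat w)\}$. The mean square model error is $\mathit{MSME}=G(w^*)-\sigma^2$, where $w^*$ is any minimizer of $G+\kappa r$ over $W$. The notation $A\asymp B$ means that $A/B$ is bounded above and below by positive constants.

**Proposition 1** *Under Assumptions 1 and 2 there is a rational $\alpha_0\in[0,1)$ with the following property. If $\alpha_0>0$, then $\mathit{MSME}\asymp\kappa^{1/\alpha_0}$ as $\kappa\to0$. If $\alpha_0=0$, then $\mathit{MSME}=0$ for all small $\kappa$.*

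A regular model with $w^\circ$ interior and $\nabla r(w^\circ)\ne0$ has $\alpha_0=1/2$. The schedules considered are

$$\kappa=tN^{-\alpha},\qquad t>0,\quad \alpha_0<\alpha\le1 .\tag{3}$$

For $\alpha>0$, the condition $\alpha>\alpha_0$ says exactly that $\mathit{MSME}=o(1/N)$. This is what justifies leaving the model error out of Eq. (1).

## RELATING THE TWO EFFECTIVE NUMBERS

**Definition 1** *For the schedule in Eq. (3), the effective numbers $m_1(\alpha,t)$ and $m_2(\alpha,t)$ are the constants for which Eq. (1) holds.*

**Theorem 1** *Under Assumptions 1 and 2 and Eq. (3), both effective numbers exist, and*

$$\Big(2-\frac1\alpha\Big)m_1\le m_2\le m_1 .\tag{4}$$

*Moreover, on the individual training set,*

$$G(\hat w)-\sigma^2=S_N(w^\circ)-S_N(\hat w)-2(1-\alpha)\,\kappa\,\big[r(\hat w)-r(w^\circ)\big]+\xi_N,\tag{5}$$

*where $E|\xi_N|=o(1/N)$.*

The coefficients in Eq. (4) and (5) do not depend on the architecture, the regularizer or the input distribution. Two consequences follow.

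First, the argument for two numbers in [10] concerns the noise variance. The one-number estimate $NS_N(\hat w)/(N-m_1)$, whose form is due to Moody [11], has bias $-\sigma^2(m_1-m_2)/N+o(1/N)$. By Eq. (4), the leading term is at most $(1-\alpha)/\alpha$ times the correction $\sigma^2m_1/N$ already applied.

Secondly, actual generalization errors can be compared without a Hessian or a test set. Train once more with an exponent $\alpha'\in(\alpha_0,\alpha)$, obtaining $\hat w'$. Lemma 4 below gives $E|r(\hat w')-r(w^\circ)|=O(N^{\alpha'-1})$, so $r(\hat w')$ may replace $r(w^\circ)$ in Eq. (5). The remaining unknown, $\sigma^2+S_N(w^\circ)$, is common to all complete models. Hence the difference between the values of $G(\hat w)$ for two such models or schedules is observable up to $o(1/N)$ in mean absolute error.

The closest earlier result is Watanabe's symmetry theorem for singular models [14, Sec. 6.4]. It treats penalized likelihood when the multiplier $N\kappa$ grows more slowly than every power of $N$. In the present notation it gives $m_1=m_2$, which is the endpoint $\alpha=1$ of Eq. (4). Theorem 1 covers polynomial growth of $N\kappa$, where the symmetry can fail, and Eq. (5) supplies the missing term. The use of resolution of singularities is borrowed from [14].

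Unpenalized singular networks are also studied in [1], [12]. For penalized networks, [6] obtains convergence rates from the Łojasiewicz inequality, and [4] gives exact errors for quadratic networks in a high-dimensional limit.

## LOCATING THE CRITICAL WEIGHT DECAY EXPONENTS

**Theorem 2** *Under Assumptions 1 and 2 there is a nondecreasing step function $d$ on $(\alpha_0,1)$ with finitely many jumps, all at rational points, such that the following holds. Call the jump points critical exponents.*

*(a) If $\alpha\in(\alpha_0,1)$ is not critical, then $m_1=m_2=d(\alpha)$ for every $t>0$.*

*(b) If $\alpha$ is critical, then $m_1>m_2$ for every $t>0$, and*

$$\int_0^\infty\big[m_1(\alpha,t)-m_2(\alpha,t)\big]\frac{dt}{t}=(1-\alpha)\big[d(\alpha+)-d(\alpha-)\big].\tag{6}$$

The mechanism is as follows. Suppose that changing the network output by $\delta$ in some direction raises the regularizer by about $\delta^s$. Fitting the noise requires $\delta\approx N^{-1/2}$ and gains about $1/N$. The direction is therefore closed for $\alpha<1-s/2$ and free for $\alpha>1-s/2$. A second effective number is needed only when some direction is on the border.

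Limit problems with a penalty $|\delta|^s$ were obtained by Knight and Fu [9] for linear regression with such a penalty imposed explicitly. Weight decay on a product of weights is known to induce one [7]. The proof here shows that every model satisfying the assumptions has a limiting penalty which is homogeneous of degree $2(1-\alpha)$.

## EXTREMAL EXAMPLES

Neither the constant in Eq. (4) nor the description of the critical set can be improved.

**Theorem 3** *Let $r(w)=|w|^2$. All the following models satisfy Assumptions 1 and 2.*

*(a) Let $L\ge2$, $g=0$, $x=\pm1$, and let $W$ be centered at zero. The chain network*
$$f=w_L\tanh(w_{L-1}\tanh(\cdots\tanh(w_1x)))$$
*has $\alpha_0=0$. At $\alpha=1-1/L$ it satisfies $\inf_t m_2/m_1=2-1/\alpha$.*

*(b) For every rational $\alpha\in(1/2,1)$ there are polynomial models with $\alpha_0=1/2$, and values of $t$, for which $m_2/m_1$ is arbitrarily close to $2-1/\alpha$.*

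*(c) Every finite set of rationals in $(1/2,1)$ is the critical set of a polynomial model with $\alpha_0=1/2$.*

One redundant hidden unit is enough to create a critical exponent.

**Example 1** *Let $f=w_0x+w_1\tanh(w_2x)$ with $|w|\le2$ and $r=|w|^2$. Let $x$ be uniform on $[-1,1]$ and $g=\beta x$, where $0<|\beta|<1$. Then $\alpha_0=1/2$, and $d$ equals $1$ for $\alpha<3/4$ and $2$ for $\alpha>3/4$. The integral in Eq. (6) equals $1/4$.*

In this example $H$ has rank one, so Eq. (2) predicts $m_1=m_2=1$ for every vanishing weight decay.

Using the empirical Hessian does not in general repair the formulas. The estimator proposed in [10] is
$$\mathit{FPER}=\frac{N+\hat m_2}{N-2\hat m_1+\hat m_2}\,S_N(\hat w),$$
where $\hat m_1,\hat m_2$ are given by Eq. (2) with $H$ replaced by $\frac12\nabla^2S_N(\hat w)$ and $R=\kappa I$.

**Example 2** *Let $f=w_1w_2w_3x$ with $|w|\le2$, $r=|w|^2$ and $g=0$. Let $x$ and $\varepsilon$ be random signs, and $\kappa=tN^{-2/3}$. On every training set with $N>4$,*

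$$0\le \mathit{FPER}-S_N(\hat w)\le\frac{2N}{N-4}\,t^{-3/2}\,\big[G(\hat w)-S_N(\hat w)\big].\tag{7}$$

*For $t>2^{2/3}$, the bias of FPER is of exact order $1/N$.*

The fitted function in this example jumps as the data vary, and local derivatives do not register the jumps. The same effect is known for subset selection [13].

## CONCLUSION

For complete analytic models with weight decay $tN^{-\alpha}$ and negligible model error, the inequality $m_2\le m_1$ of [10] holds without regularity of the Hessian. It is complemented by the sharp lower bound $m_2\ge(2-1/\alpha)m_1$. Two effective numbers are needed precisely at the finitely many exponents where the common value jumps.

The results concern global minimizers of a fixed architecture, and no rate is given for the remainders. Rectified linear units, incomplete models and the dependent inputs allowed in [10] are not covered.

## APPENDIX

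Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the input distribution, and let $\|\cdot\|_N$ be the empirical norm. Put
$$h_w=f(\cdot;w)-f(\cdot;w^\circ),\qquad P(w)=r(w)-r(w^\circ).$$
Thus $G(w)=\sigma^2+\|h_w\|^2$. The positive and negative parts of $P$ are $P_+$ and $P_-$. Constants $c,C>0$ may change from line to line.

Let $\mathcal H$ consist of the restrictions of functions in the Sobolev space $H^p(\mathcal X)$ to the support of $x$, with the quotient norm. It is a separable Hilbert space of continuous functions, its norm dominates a multiple of the supremum norm, and it injects into $L^2$. The norm of the dual $\mathcal H^*$ is written $\|\cdot\|_*$. Since $f$ extends holomorphically near $\mathcal X\times W$, Cauchy's estimates show that $w\mapsto h_w$ is analytic with values in $\mathcal H$.

### Monomial coordinates

The following form of Hironaka's theorem is used [2, Cor. 4.9]. If $\phi\not\equiv0$ is real analytic on a connected open set $U\subset\mathbb R^m$, there are an $m$-dimensional analytic manifold $M$ and a proper surjective analytic map $\pi:M\to U$ such that, in suitable coordinates centered at any point of $M$, $\phi\circ\pi$ is a monomial times a nonvanishing analytic function.

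**Lemma 1** *$W$ is the union of the images of finitely many analytic maps $\pi:[0,1]^m\to W$, called charts, on each of which*
$$h_{\pi(u)}=u^\mu a(u),\qquad P(\pi(u))=u^\nu b(u).$$
*Here $\mu,\nu$ are multi-indices, and $a:[0,1]^m\to\mathcal H$ and $b:[0,1]^m\to\mathbb R$ are continuous and nowhere zero.*

*Proof.* Write $W=\{Q\ge0\}$ with $Q$ quadratic, and apply the theorem to $\|h_w\|^2P(w)Q(w)$. By unique factorization of analytic germs, each of the three factors becomes a monomial times a nonvanishing function. The first is nonnegative, so its monomial has the form $u^{2\mu}$.

Expand $h_{\pi(u)}=\sum_\beta A_\beta u^\beta$ in $\mathcal H$. For each $\varphi\in\mathcal H$, the scalar function $\langle\varphi,h_{\pi(u)}\rangle$ is $O(|u^\mu|)$. Hence $\langle\varphi,A_\beta\rangle=0$ unless $\beta\ge\mu$ coordinatewise. Taking $\varphi=A_\beta$ shows that the series is divisible by $u^\mu$. The quotient $a$ has nonvanishing norm.

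Cover the compact set $\pi^{-1}(W)$ by finitely many small coordinate cubes, and split them into orthants. Reflect and rescale each orthant to $[0,1]^m$, and keep those on which $Q\circ\pi\ge0$. Their images are compact and cover the interior of $W$, hence all of $W$. ∎

Put $e(u)=a(u)/\|a(u)\|$. Over all charts, these vectors form a compact set $\mathcal S\subset\mathcal H$. Every $h_w$ lies in the cone $\mathcal K=\{\lambda e:\lambda\ge0,\ e\in\mathcal S\}$. On $\mathcal K$ one has $\|\Delta\|_{\mathcal H}\le C\|\Delta\|$, and closed bounded subsets of $\mathcal K$ are compact.

*Proof of Proposition 1.* Since $P\ge0$ wherever $h_w=0$, a chart with $b<0$ has $\nu_i>0$ whenever $\mu_i>0$. Let $s_0>0$ be the minimum of $2$ and all ratios $\nu_i/\mu_i$ with $\mu_i>0$ in such charts. Put $\alpha_0=1-s_0/2$. Then
$$P_-(w)\le C\|h_w\|^{s_0}\quad\text{on }W.\tag{8}$$
Comparing $w^*$ with $w^\circ$ gives $\|h_{w^*}\|^2\le C\kappa\|h_{w^*}\|^{s_0}$. This settles the case $s_0=2$ and gives the upper bound when $s_0<2$.

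If $s_0<2$, let a coordinate attaining $s_0$ tend to zero while the others equal one. Along this curve $-P\asymp\|h\|^{s_0}$. Choosing $\|h\|$ to be a small multiple of $\kappa^{1/(2-s_0)}$ gives $\min(\|h\|^2+\kappa P)\le-c\kappa^{1/\alpha_0}$. By Eq. (8), $\kappa\|h_{w^*}\|^{s_0}\ge c\kappa^{1/\alpha_0}$, which is the lower bound. ∎

### The limiting penalty

For $s\ge0$ and $\Delta\in\mathcal H$ define
$$J_s(\Delta)=\inf\Big\{\liminf_n\delta_n^{-s}P_+(w_n):\ \delta_n\to0+,\ w_n\in W,\ h_{w_n}/\delta_n\to\Delta\text{ in }\mathcal H\Big\},$$
with $\inf\emptyset=\infty$. A diagonal argument shows that $J_s$ is lower semicontinuous and that a finite infimum is attained. Also $J_s(0)=0$, and $J_s=\infty$ outside $\mathcal K$. Rescaling $\delta_n$ gives
$$J_s(\lambda\Delta)=\lambda^sJ_s(\Delta),\qquad\lambda>0.\tag{9}$$

Call a point $u$ of a chart a *base point* if $u^\mu=0$, and put $I=\{i:u_i=0\}$. If $b<0$, its *order* is $\infty$. If $b>0$, its order is the largest ratio $\nu_i/\mu_i$ over $i\in I$ with $(\mu_i,\nu_i)\ne(0,0)$, where $\nu_i/0=\infty$. Only finitely many orders occur, and the finite ones are rational.

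Let $\mathcal C_s$ consist of $0$ and all positive multiples of $e(u)$ for base points of order $>s$. Define $\mathcal C_s^+$ likewise with order $\ge s$. In both cases the base points form a union of closed faces, so the cones are closed.

**Lemma 2** *(a) If $J_s(\Delta)<\infty$, there are $w_\delta\in W$, defined for all small $\delta>0$, with $h_{w_\delta}/\delta\to\Delta$ and $\delta^{-s}P_+(w_\delta)\to J_s(\Delta)$.*

*(b) $\{J_s=0\}=\mathcal C_s$, and $\{J_s<\infty\}$ is a dense subset of $\mathcal C_s^+$.*

*Proof.* Fix a base point $u$ and $\lambda>0$. Replace each coordinate $i\in I$ by $\tau^{\omega_i}$, where $\omega_i>0$. As $\tau\to0$,
$$h/\|h\|\to e(u),\qquad\|h\|\asymp\tau^{\sum_I\omega_i\mu_i},\qquad|P|\asymp\tau^{\sum_I\omega_i\nu_i}.$$
By continuity one can choose $\tau=\tau(\delta)\to0$ with $\|h\|=\lambda\delta$. Then $h/\delta\to\lambda e(u)$. There are three cases.

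1. The order exceeds $s$. Either $P_+=0$, or some $i\in I$ has $\nu_i>s\mu_i$ and $\omega_i$ can be taken large. In both cases $\delta^{-s}P_+\to0$ along the curve.
2. $b>0$ and $\nu_i=s\mu_i$ for all $i\in I$. The order is $s$, and $P/\|h\|^s$ has a positive limit $c(u)$ at $u$. Every approach to $u$ with $\|h\|/\delta\to\lambda$ gives $\delta^{-s}P\to c(u)\lambda^s$.
3. $b>0$ and $\nu_i\le s\mu_i$ for all $i\in I$, with at least one strict inequality. Then $P/\|h\|^s\to\infty$ along every approach with $h\ne0$.

Now let $\Delta\ne0$ have finite $J_s$. A sequence attaining the infimum has a subsequence converging in one chart to a base point $u$, and $\Delta=\|\Delta\|e(u)$. Case 3 is impossible. In case 1, $J_s(\Delta)=0$. In case 2, $J_s(\Delta)=c(u)\|\Delta\|^s>0$. In either case the curve above attains this value. For $\Delta=0$ take $w_\delta=w^\circ$.

This proves everything except density. If a base point has order exactly $s$, attained at $i$, make all its other zero coordinates slightly positive. The resulting nearby base points belong to case 2. ∎

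Part (a) is essential because the infimum must be attained along the prescribed sequence $\delta=N^{-1/2}$. It plays the role of Chernoff regularity in constrained estimation [3], [5].

### The limit problem

From now on $s=2(1-\alpha)$, so that $0\le s<2$ and $N\kappa=t\delta^{-s}$ for $\delta=N^{-1/2}$. Let $Z$ be the centered Gaussian element of $\mathcal H^*$ with $E\{Z(\varphi)Z(\psi)\}=\sigma^2\langle\varphi,\psi\rangle$. For $z\in\mathcal H^*$ put
$$\Psi(z,t)=\max_\Delta\big[2z(\Delta)-\|\Delta\|^2-tJ_s(\Delta)\big].\tag{10}$$
Only $\Delta\in\mathcal K$ with $\|\Delta\|\le C\|z\|_*$ can give a nonnegative value. So the maximum is attained, and $0\le\Psi\le C\|z\|_*^2$. Being convex and locally bounded, $\Psi$ is continuous in $z$.

**Lemma 3** *For $z=Z$ the maximizer $\hat\Delta$ is almost surely unique. With $X=\|\hat\Delta\|^2$, $Y=Z(\hat\Delta)$ and $V=tJ_s(\hat\Delta)\ge0$,*
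$$Y=X+(1-\alpha)V,\qquad\Psi(Z,t)=X-(2\alpha-1)V.\tag{11}$$

*Proof.* Uniqueness follows from a standard argument, cf. [8]. For nonzero $\varphi\in\mathcal H$ write $Z=Z'+\zeta\langle\varphi,\cdot\rangle$, where $\zeta=Z(\varphi)/\|\varphi\|^2$ is a nondegenerate Gaussian variable independent of $Z'$. As a function of $\zeta$, $\Psi$ is convex, and each maximizer supplies the subgradient $2\langle\varphi,\hat\Delta\rangle$. Almost surely the subgradient is unique. Now let $\varphi$ range over a countable dense set.

By Eq. (9), the function $2\lambda Y-\lambda^2X-\lambda^sV$ on $\lambda>0$ is maximal at $\lambda=1$. Differentiating gives the first identity. Substituting it in $\Psi=2Y-X-V$ gives the second. ∎

Define $Z_N(\varphi)=N^{-1/2}\sum_k\varepsilon(k)\varphi(x(k))$ and
$$\Delta_N=\sqrt N\,h_{\hat w},\quad X_N=\|\Delta_N\|^2,\quad X_N'=\|\Delta_N\|_N^2,\quad Y_N=Z_N(\Delta_N),\quad V_N=N\kappa P(\hat w).$$

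**Lemma 4** *The vector $(X_N,X_N',Y_N,V_N)$ is uniformly integrable and converges in law to $(X,X,Y,V)$.*

*Proof.* By the central limit theorem in Hilbert space, $Z_N\to Z$ in law. Since $E\|Z_N\|_*^2=E\|Z\|_*^2<\infty$, the sequence $\|Z_N\|_*^2$ is uniformly integrable.

Let $\gamma_N=\sup_{e\in\mathcal S}\big|\|e\|_N^2-1\big|$. The set $\mathcal S$ is compact in the supremum norm. A finite net and Hoeffding's inequality show that $\Pr(\gamma_N>\eta)$ is exponentially small in $N$ for every $\eta>0$.

The estimate $\hat w$ maximizes
$$2Z_N(\sqrt N h_w)-N\|h_w\|_N^2-N\kappa P(w),$$
and this expression vanishes at $w^\circ$. Hence, when $\gamma_N\le1/2$,
$$X_N/2+V_N\le2Y_N\le C\|Z_N\|_*\sqrt{X_N}.$$
Furthermore, Eq. (8) gives
$$V_N\ge-CN^{\alpha_0-\alpha}(1+X_N).\tag{12}$$
For large $N$, all four variables are therefore bounded in absolute value by $C(1+\|Z_N\|_*^2)$ on this event.

The complementary event depends on the inputs only and has exponentially small probability. On it, the variables are bounded by $C(N+\sum_k|\varepsilon(k)|)$. Uniform integrability follows. Also $\Delta_N$ is tight in $\mathcal H$, because it lies in $\mathcal K$.

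Take any subsequence along which $(Z_N,\gamma_N,\hat w,\Delta_N,V_N)$ converges in law. By Skorokhod's representation, assume almost sure convergence, with $\Delta_N\to\bar\Delta$ and $V_N\to\bar V$. Optimality implies the following closed condition, which the representation preserves: for all $w\in W$,
$$2Z_N(\Delta_N)-(1-\gamma_N)\|\Delta_N\|^2-V_N\ \ge\ 2Z_N(\sqrt Nh_w)-(1+\gamma_N)N\|h_w\|^2-N\kappa P_+(w).$$
Insert the weights of Lemma 2(a), with $\delta=N^{-1/2}$. In the limit,
$$2Z(\bar\Delta)-\|\bar\Delta\|^2-\bar V\ge\Psi(Z,t).$$
On the other hand, Eq. (12) and the definition of $J_s$ give $\bar V\ge tJ_s(\bar\Delta)$. Thus $\bar\Delta$ is the maximizer in Eq. (10), and $\bar V=tJ_s(\bar\Delta)$. By Lemma 3, the limit law does not depend on the subsequence. Finally, $|X_N'-X_N|\le\gamma_NX_N$. ∎

### Proof of Theorem 1

The exact identities
$$N[G(\hat w)-\sigma^2]=X_N,\qquad N[S_N(w^\circ)-S_N(\hat w)]=2Y_N-X_N'$$
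and Lemma 4 give Eq. (1), with $\sigma^2m_1=EY$ and $\sigma^2m_2=EX$. Put $F(t)=E\Psi(Z,t)\ge0$. By Eq. (11),
$$\sigma^2m_1=F+\alpha EV,\qquad\sigma^2m_2=F+(2\alpha-1)EV.\tag{13}$$
Consequently,
$$\sigma^2(m_1-m_2)=(1-\alpha)EV\ge0,\qquad\sigma^2\Big[m_2-\Big(2-\frac1\alpha\Big)m_1\Big]=\Big(\frac1\alpha-1\Big)F\ge0.$$
Finally, $N\xi_N=X_N+X_N'-2Y_N+2(1-\alpha)V_N$ is uniformly integrable and tends in law to zero by Eq. (11). ∎

### Proof of Theorem 2

For a closed cone $\mathcal C\subset\mathcal K$, put $\Psi_{\mathcal C}(z)=\max_{\Delta\in\mathcal C}[2z(\Delta)-\|\Delta\|^2]$. Define
$$d(\alpha)=\sigma^{-2}E\Psi_{\mathcal C_s}(Z),\qquad s=2(1-\alpha).$$
The cone grows with $\alpha$ and changes only when $s$ passes an order. Hence $d$ is a nondecreasing step function with finitely many jumps, all at rational points. Moreover, $d(\alpha-)=d(\alpha)$ and $\sigma^2d(\alpha+)=E\Psi_{\mathcal C_s^+}(Z)$.

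As $t\to0$, $\Psi(z,t)\to\Psi_{\mathcal C_s^+}(z)$ by the density in Lemma 2(b). As $t\to\infty$, the maximizers stay in a compact set and have $J_s=O(1/t)$. By lower semicontinuity their limit points lie in $\mathcal C_s$, so $\Psi(z,t)\to\Psi_{\mathcal C_s}(z)$. Dominated convergence gives
$$F(0+)=\sigma^2d(\alpha+),\qquad F(\infty)=\sigma^2d(\alpha-).$$

The function $F$ is convex and nonincreasing. Using the maximizer for $t$ as a competitor for $t'$ shows that $-EV/t$ is a subgradient of $F$ at $t$. Therefore
$$\int_0^\infty EV\,\frac{dt}{t}=F(0+)-F(\infty),$$
and Eq. (13) gives Eq. (6). If $\alpha$ is not critical, then $F$ is constant and $EV=0$ for every $t$. This proves (a).

If $\alpha$ is critical, then $\mathcal C_s^+\ne\mathcal C_s$. By Lemma 2(b), there is $\varphi\notin\mathcal C_s$ with $J_s(\varphi)<\infty$. Its $L^2$ distance $\eta$ from $\mathcal C_s$ is positive, by compactness. For $z=\lambda\langle\varphi,\cdot\rangle$,
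$$\Psi(z,t)-\Psi_{\mathcal C_s}(z)\ge\lambda^2\eta^2-t\lambda^sJ_s(\varphi).$$
This is positive for large $\lambda$, since $s<2$.

Such a $z$ lies in the range of the covariance operator of $Z$, hence in the support of its law. By continuity, $\Psi(Z,t)>\Psi_{\mathcal C_s}(Z)$ with positive probability. On that event $\hat\Delta\notin\mathcal C_s$, so $V>0$. Hence $m_1>m_2$. ∎

### Proof of Theorem 3

Consider first the scalar problem of maximizing $2\zeta\theta-\theta^2-ct|\theta|^s$, over $\theta\in\mathbb R$ or over $\theta\ge0$. Here $0<s\le1$ and $\zeta\sim\mathcal N(0,\sigma^2)$. Let $F_1(t)$ be the expected maximum and $v_1(t)$ the expected penalty at the maximizer.

The maximum is at most $\zeta^2$, and it is positive for large $\zeta$. It vanishes unless
$$2|\zeta|\ge\inf_{\theta>0}\big(\theta+ct\theta^{s-1}\big)\asymp t^{1/(2-s)}.$$
Thus $F_1$ is positive and decays faster than every power of $t$. As above, $v_1=-tF_1'$ almost everywhere. A bound $v_1\le KF_1$ would imply $F_1(t)\ge F_1(1)t^{-K}$ for $t\ge1$. Hence
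$$\sup_t\,v_1(t)/F_1(t)=\infty.\tag{14}$$

(a) Here $P=|w|^2\ge0$, so $\alpha_0=0$. On $x=\pm1$ the output is $\theta x$, with
$$|\theta|\le|w_1\cdots w_L|\le(|w|^2/L)^{L/2}.$$
Both inequalities are asymptotically equalities for small weights of equal magnitude. So $J_{2/L}(\theta x)=L|\theta|^{2/L}$. Now combine Eq. (13) and (14).

(b), (c) Take rationals $\alpha_1,\dots,\alpha_n\in(1/2,1)$, with repetitions allowed. Write $1-\alpha_j=q_j/l_j$ with positive integers $q_j,l_j$ and $l_j$ even. Let $x_0,\dots,x_n$ be independent random signs, $g=0$ and $|w|\le2$. Define
$$f=\sum_{j=0}^n\theta_jx_j,\qquad\theta_0=|w|^2-1-\sum_{j=1}^nw_j^{2q_j},\qquad\theta_j=w_j^{l_j}\quad(j\ge1).$$
The true weight vectors are $(\pm1,0,\dots,0)$. Every small $\theta$ with $\theta_1,\dots,\theta_n\ge0$ is realized. Also $\|h\|=|\theta|$ and
$$P=\theta_0+\sum_{j\ge1}\theta_j^{2(1-\alpha_j)}.$$
Thus $P_-\le\|h\|$, with equality when $\theta_0<0$ and the other $\theta_j$ vanish. Hence $\alpha_0=1/2$.

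For $1/2<\alpha<1$, $J_s$ is finite exactly when $\theta_j\ge0$ for all $j\ge1$, and $\theta_j=0$ for those with $\alpha_j>\alpha$. It then equals the sum of $\theta_j^s$ over $j\ge1$ with $\alpha_j=\alpha$. It follows that
$$d(\alpha)=1+\tfrac12\#\{j\ge1:\alpha_j<\alpha\},$$
which proves (c).

If $\alpha_1=\dots=\alpha_n=\alpha$, the limit problem separates, giving $F=\sigma^2+nF_1$ and $EV=nv_1$. Choose $t$ by Eq. (14) and then take $n$ large. This makes $EV/F$ arbitrarily large, and Eq. (13) proves (b). ∎

### Verification of the examples

*Example 1.* Write $h=\theta_1x+\theta_3\chi_{w_2}$, where
$$\theta_1=w_0+w_1w_2-\beta,\qquad\theta_3=w_1w_2^3,\qquad\chi_v(x)=\frac{\tanh(vx)-vx}{v^3},\qquad\chi_0=-\frac{x^3}{3}.$$
No $\chi_v$ is a multiple of $x$, so compactness gives $\|h\|\asymp|\theta_1|+|\theta_3|$. Here $w^\circ=(\beta,0,0)$ and
$$P=w_1^2+w_2^2-2\beta w_1w_2+w_1^2w_2^2+O(|\theta_1|).$$
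The quadratic part is positive definite, so $P_-\le C\|h\|$. Varying $w_0$ alone attains this order, and hence $\alpha_0=1/2$.

For $0<s<1$, a finite limiting penalty requires $w_1^2+w_2^2=O(\delta^s)$. If $s>1/2$, this forces $\theta_3=o(\delta)$, so $\mathcal C_s=\operatorname{span}\{x\}$. If $s<1/2$, weights with $|w_1|=|w_2|=O(\delta^{1/4})$ realize any $\theta_3=O(\delta)$ at zero limiting penalty. So $\mathcal C_s=\operatorname{span}\{x,x^3\}$. For a linear space, $d$ is its dimension. ∎

*Example 2.* Put $\theta=w_1w_2w_3$ and $z=N^{-1}\sum_k\varepsilon(k)x(k)$. Then $S_N=1-2z\theta+\theta^2$ and $G-S_N=2z\theta$. If $\hat w=0$, the Hessian vanishes and all terms of Eq. (7) are zero.

Otherwise the three weights have a common magnitude $u\le1$, so $\hat w$ is interior. After sign changes, $\theta=u^3$ and $z>0$. Stationarity gives $z\theta=\theta^2+\kappa u^2$. Comparison with $w=0$ then gives $u^4\ge\kappa$. Hence
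$$G-S_N\ge2u^6\ge2t^{3/2}/N.$$

The matrix $\frac12\nabla^2S_N$ equals $(u^4-\kappa)\mathbf 1\mathbf 1^\top+\kappa I$. Its eigenvalues are $\kappa$, $\kappa$ and $3u^4-2\kappa\ge\kappa$. Thus $0\le\hat m_2\le\hat m_1\le2$. Since $S_N(\hat w)\le1$, it follows that $0\le\mathit{FPER}-S_N\le4/(N-4)$. This proves Eq. (7).

As in Theorem 3(a), the limiting penalty is $3|\theta|^{2/3}$, so $F>0$ and $m_1>0$. Taking expectations in Eq. (7) and using $\Gamma-E\{S_N(\hat w)\}=2m_1/N+o(1/N)$ proves the last claim. ∎

## REFERENCES

[1] S. Amari, H. Park & T. Ozeki, "Geometrical Singularities in the Neuromanifold of Multilayer Perceptrons," in Advances in Neural Information Processing Systems 14, 2002.

[2] E. Bierstone & P.D. Milman, "Semianalytic and Subanalytic Sets," Publications Mathématiques de l'IHÉS, vol. 67, pp. 5–42, 1988.

[3] H. Chernoff, "On the Distribution of the Likelihood Ratio," Annals of Mathematical Statistics, vol. 25, pp. 573–578, 1954.

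[4] V. Erba, E. Troiani, L. Zdeborová & F. Krzakala, "The Nuclear Route: Sharp Asymptotics of ERM in Overparameterized Quadratic Networks," arXiv:2505.17958, 2025.

[5] C.J. Geyer, "On the Asymptotics of Constrained M-Estimation," Annals of Statistics, vol. 22, pp. 1993–2010, 1994.

[6] L.S.T. Ho & V. Dinh, "Searching for Minimal Optimal Neural Networks," arXiv:2109.13061, 2021.

[7] P.D. Hoff, "Lasso, Fractional Norm and Structured Sparse Estimation Using a Hadamard Product Parametrization," Computational Statistics & Data Analysis, vol. 115, pp. 186–198, 2017.

[8] J. Kim & D. Pollard, "Cube Root Asymptotics," Annals of Statistics, vol. 18, pp. 191–219, 1990.

[9] K. Knight & W. Fu, "Asymptotics for Lasso-Type Estimators," Annals of Statistics, vol. 28, pp. 1356–1378, 2000.

[10] J. Larsen & L.K. Hansen, "Generalization Performance of Regularized Neural Network Models," in Proceedings of the IEEE Workshop on Neural Networks for Signal Processing IV, 1994.

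[11] J. Moody, "Note on Generalization, Regularization, and Architecture Selection in Nonlinear Learning Systems," in Proceedings of the First IEEE Workshop on Neural Networks for Signal Processing, 1991, pp. 1–10.

[12] J. Rynkiewicz, "Asymptotics for Regression Models under Loss of Identifiability," arXiv:1309.3912, 2013.

[13] R.J. Tibshirani, "Degrees of Freedom and Model Search," Statistica Sinica, vol. 25, pp. 1265–1296, 2015.

[14] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.
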